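# Sharp order barriers for cone-preserving Jarratt-type weight schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ball convergence theorem of Argyros and George for a bi-parametric sixth order scheme requires the solution to be interior to the domain. We study what is lost when it lies on the boundary. Consider Hammerstein equations on the nonnegative cone of $C[0,1]$, with the Dirichlet Green kernel and a nonlinearity that behaves like $x^p$. If $1<p<2$ or $p>3$, the scheme leaves the cone from every small nonzero starting point, for all parameter values.

We then consider affine invariant schemes without memory that have smooth weights and evaluate $G$ and $G'$ at the current point. We call such a scheme cone-preserving if, for each non-integer $p>1$, it can take a step on $x-x^p=0$, $x\ge0$, from arbitrarily small $x>0$. With four evaluations, the maximal order of these schemes on smooth real equations is exactly five. For those of the same three-step form as the bi-parametric scheme, the maximal order on systems is exactly four. One explicit scheme attains both bounds. With one value of $G$ and $\ell\ge2$ values of $G'$, the maximal order on the real line is exactly $\ell$, whereas $2\ell$ is attainable without the constraint.

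**Keywords.** Bi-parametric iterative scheme, Ball convergence, Order barrier, Positive cone, Hammerstein equation.

**AMS Subject Classification.** 65H05, 65H10, 65J15, 45G10.

**Contents.** 1. Introduction. 2. Ball convergence on a cone. 3. Order barriers. 4. Numerical examples. References.

## 1. Introduction

Let $G$ be a differentiable operator from a convex subset $D$ of a real Banach space $X$ into a Banach space $Y$. We wish to approximate a solution $x_*$ of
$$G(x)=0. \tag{1.1}$$
Denote the current iterate by $x$ and the next one by $x_+$, and put
$$u=G'(x)^{-1}G(x),\qquad M=I-G'(x)^{-1}G'(y),\qquad w=G'(x)^{-1}G(z).$$
Bahl, Cordero, Sharma and Torregrosa [4] introduced the sixth order scheme
$$\begin{aligned}
y&=x-\tfrac23u,\\
z&=x-\big[I+\tfrac34M\big(I+6(4I-3\alpha M)^{-1}M\big)\big]u,\\
x_+&=z-(\beta G'(x)+\gamma G'(y))^{-1}(G'(x)+\delta G'(y))\,w,
\end{aligned}\tag{1.2}$$
where $\alpha\in\mathbb R$, $\gamma\ne-1$, $\beta=(2-3\gamma)/5$ and $\delta=(2\gamma-3)/5$. For $\alpha=2$ the first two substeps are Jarratt's method [7]. Scheme (1.2) is a case of
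$$y=x-(1-\theta)u,\qquad z=x-W_1(M)u,\qquad x_+=z+W_2(M)u-W_3(M)w, \tag{1.3}$$
where $\theta\in\mathbb R$ and the $W_i$ are real rational functions without a pole at $0$.

Argyros and George [1] gave a convergence ball for (1.2) under conditions on the first derivative alone. Other Jarratt-type schemes are studied in the same spirit in [2, 3]. One hypothesis of [1] is that $D$ contains a ball about $x_*$. To see why one would like to remove it, take Example 3.4 of [1]:
$$G(x)(s)=x(s)-\int_0^1\Gamma(s,t)\Big(x(t)^{3/2}+\tfrac12x(t)^2\Big)dt, \tag{1.4}$$
where $\Gamma(s,t)=\min\{s,t\}(1-\max\{s,t\})$. A positive radius is reported there. However, this operator is defined only for $x\ge0$, and its zero $x_*=0$ is the vertex of that cone.

One could extend the operator by using $|x|^{3/2}$, or project onto the cone. Both remedies use the position of the boundary, which here reveals the solution. Our schemes commute with translations, so the results below apply equally to $G(\,\cdot-x_*)$ with $x_*$ unknown.

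We show that no choice of $\alpha$ and $\gamma$ lets (1.2) complete a step on (1.4) from a small nonzero starting point. We then determine how much order must be given up to stay in the cone. The table refers to the cone-preserving schemes with smooth weights defined in Section 3. Order is measured on smooth equations with an interior solution.

| Schemes | Order reached without the constraint | Maximal order if cone-preserving |
|---|---|---|
| Form (1.3), systems | 6, by (1.2) | **4** |
| $G(x)$, $G'(x)$ and any two more evaluations, real line | 6, by (1.2) | **5** |
| One value of $G$ and $\ell\ge2$ values of $G'$, real line | $2\ell$, by Brent [6] | $\boldsymbol\ell$ |

One explicit scheme attains the bounds in the first two rows. It converges on (1.4) from all small points of an invariant subcone.

Newton's method is known to converge from one side under convexity assumptions [12, Section 13.3]; see also [13]. In our problems it overshoots to the side on which $G$ is undefined. The closest analogue of our barriers that we know is the order barrier of Bolley and Crouzeix [5] for positivity-preserving time discretizations. We use the familiar link between Newton-type schemes and quadrature [15], and generalized Gaussian rules [8, 11]. We are not aware of earlier barriers of this kind for multipoint root finding.

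Section 2 treats the Hammerstein equations and introduces the new scheme. Section 3 proves the barriers and their sharpness. Section 4 contains examples.

## 2. Ball convergence on a cone

We begin with the scalar functions that govern one step. Suppose that the weights in (1.3) satisfy
$$W_1(t)=1+bt+O(t^2),\qquad W_2(t)=ct^2+O(t^3),\qquad W_3(t)=1+at+O(t^2). \tag{2.1}$$
For $\theta>0$ define
$$\begin{aligned}
m(p)&=p(1-\theta^{p-1}),\qquad e(p)=1-p+b\,m(p),\\
Q(j,k)&=c\,m(j)m(k)-(j-a\,m(j))\,e(k),\qquad Q(p)=Q(p,p).
\end{aligned}\tag{2.2}$$
We find their signs by counting zeros, always with multiplicity.

**LEMMA 2.1** ([14, Part V, Problem 75]). *Let $\vartheta_1,\dots,\vartheta_n$ be distinct positive numbers and let $P_1,\dots,P_n$ be nonzero real polynomials. Then $\sum_iP_i(p)\vartheta_i^{\,p}$ has at most $\sum_i(1+\deg P_i)-1$ real zeros.*

For (1.2) we have $\theta=\frac13$, $b=\frac34$, $a=\frac32$ and $c=0$, whatever $\alpha$ and $\gamma$ are. Hence
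$$e(p)=1-p+\tfrac34p(1-3^{1-p}),\qquad Q(p)=\tfrac p2(1-3^{2-p})\,e(p). \tag{2.3}$$
Here $e(0)=1$ and $e(1)=e(2)=e(3)=0$. By Lemma 2.1 these zeros are simple and there are no others. So $e<0$ on $(1,2)\cup(3,\infty)$, while $e$ and $Q$ are positive on $(2,3)$.

Next we define the new scheme. The function $\ln\theta/(\theta-1)$ is strictly decreasing on $(0,\infty)$. Let $\theta_*$ be the unique solution of
$$\frac{\ln\theta}{\theta-1}=\frac32. \tag{2.4}$$
Evaluation at the endpoints gives $0.417<\theta_*<0.418$. Put
$$L=-\ln\theta_*=\tfrac32(1-\theta_*),\qquad \omega=\frac{\theta_*}{3\theta_*-1},$$
$$A_1=\tfrac32(\omega-1),\qquad A_2=\tfrac38\omega,\qquad A_3=\tfrac3{64}(29+32A_1).$$
With $B=-M/L$, the scheme is
$$\begin{aligned}
y&=x-(1-\theta_*)u,\\
z&=x-u+Bu,\\
x_+&=z-(I+A_1B)w+(A_2B^2+A_3B^3)u.
\end{aligned}\tag{2.5}$$
It needs the same four evaluations as (1.2), and it inverts only $G'(x)$.

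**LEMMA 2.2.** *For scheme (2.5), $e(p)>0$ for $p>1$, and $Q(p)>0$ for $p>1$, $p\neq2$. Moreover, $Q(2)=0$ and $Q(2,3)+Q(3,2)=0$.*

*Proof.* Write $\theta=\theta_*$ and $n=m/L$. Then
$$e=1-p+n,\qquad Q(j,k)=A_2n(j)n(k)-(j+A_1n(j))e(k).$$
The bounds on $\theta_*$ give $0.873<L<0.875$, $0<A_1<1$ and $A_2>0.61$.

We have $1-\exp(-t)\ge t/(1+t)$ for $t\ge0$, and $L<1$. So for $p>1$,
$$\frac{n(p)}p\ge\frac{p-1}{1+L(p-1)}>\frac{p-1}p.$$
This says that $e(p)>0$.

From (2.4) we obtain
$$n(2)=\tfrac43,\quad n'(2)=\tfrac23+2\theta,\quad n(3)=2+2\theta,$$
$$e(2)=\tfrac13,\quad e'(2)=2\theta-\tfrac13,\quad e(3)=2\theta.$$
Substitution gives $Q(2)=0$ and
$$Q'(2)=Q(2,3)+Q(3,2)=\omega(1-3\theta)+\theta=0.$$

Since $n(1)=0$, $n'(1)=1$ and $n''(1)=2-L$, we have
$$Q(p)=(A_2-1+L/2)(p-1)^2+O((p-1)^3).$$
Also
$$\lim_{p\to\infty}\frac{Q(p)}{p^2}=\frac{A_2-(1-L)(L+A_1)}{L^2}.$$
Both constants are positive. Thus $Q$ has an even number of zeros in $(1,\infty)$.

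The function $Q(p)/p$ is a combination of $1,\theta^p,\theta^{2p}$ whose coefficients are polynomials of degree at most one. It therefore has at most five real zeros, and two of them are at $p=1$. So the double zero at $p=2$ is the only zero in $(1,\infty)$. □

Let $Kv(s)=\int_0^1\Gamma(s,t)v(t)\,dt$. The results of this section use the conditions (H):

**(h1)** $X=Y=C[0,1]$ with the maximum norm, $D=\{x\ge0\}$, $G(x)=x-K\varphi(x)$ and $G'(x)v=v-K(\varphi'(x)v)$.

**(h2)** $\varphi\in C^1[0,\infty)$, $\varphi(0)=0$, and $\varphi'(t)/t^{p-1}\to p$ as $t\to0^+$, for some $p>1$.

Put $\rho(s)=s(1-s)$ and
$$P=\{x\in D:\ x\ge\tfrac12\|x\|\rho\}.$$
This cone contains every nonnegative concave function. Such cones are a standard tool in the theory of positive operators [9].

The kernel satisfies $\rho(s)\rho(t)\le\Gamma(s,t)\le\rho(t)$ and $\Gamma(s,t)\Gamma(t,r)\le\Gamma(s,r)\rho(t)$. Together with $K1=\rho/2$, this gives for $v\ge0$
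$$\|Kv\|\rho\le Kv\le\tfrac12\|v\|\rho,\qquad K(Kv)\le\tfrac16Kv. \tag{2.6}$$

For $x\in D\setminus\{0\}$ put
$$h_1=Kx^p,\qquad h_2=K(x^{p-1}h_1).$$
Both functions are positive on $(0,1)$. We write $v\approx\lambda h$ when $|v-\lambda h|\le o(1)h$ pointwise, uniformly as $\|x\|\to0$.

**LEMMA 2.3.** *Assume (H), (2.1) and $0<\theta<1$. Let $x\in D\setminus\{0\}$ be small.*

*(a) If $y\in D$, then $z\approx e(p)h_1$.*

*(b) If $x\in P$, then $y\in D$. If also $e(p)>0$, then $z\in D$ and $x_+\approx Q(p)h_2$.*

*Proof.* Let $\varepsilon=\|x\|^{p-1}$ and $F_xv=K(\varphi'(x)v)$. The letter $C$ denotes constants independent of $x$. By (2.6),
$$|v|\le h_i\quad\Longrightarrow\quad|F_xv|\le C\varepsilon h_i\qquad(i=1,2). \tag{2.7}$$
By (h2), $K\varphi(x)\approx h_1$ and $F_xx\approx ph_1$. The Neumann series and (2.7) then give
$$x-u=(I-F_x)^{-1}(K\varphi(x)-F_xx)\approx(1-p)h_1. \tag{2.8}$$
Since $y=\theta x+(1-\theta)(x-u)$, it follows that $0\le\theta x-y\le Ch_1$.

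(a) If $y\ge0$, then (2.7) also holds for $F_y$, and hence for $M=(I-F_x)^{-1}(F_y-F_x)$. We use the inequality $1-t^{p-1}\le\max\{1,p-1\}(1-t)$ on $[0,1]$. It gives
$$0\le\big((\theta x)^{p-1}-y^{p-1}\big)x\le Cx^{p-1}(\theta x-y)\le C\varepsilon h_1.$$
Apply $K$ and use (2.6) and (h2). We get $F_yx\approx p\theta^{p-1}h_1$, so $Mx\approx-m(p)h_1$.

By (2.7) and (2.8), also $Mu\approx-m(p)h_1$. The terms of degree at least two in the power series of $W_1(M)u$ add up to $O(\varepsilon)h_1$. Therefore
$$z=x-u-bMu+O(\varepsilon)h_1\approx e(p)h_1.$$

(b) For $x\in P$, (2.6) gives $h_1\le\varepsilon x$. Thus $y\approx\theta x$, and in particular $y\in D$. Consequently,
$$v\approx\lambda h_1\quad\Longrightarrow\quad F_xv\approx\lambda p\,h_2\quad\text{and}\quad Mv\approx-\lambda m(p)h_2.$$
If $e(p)>0$, then (a) gives $0\le z\le Ch_1\le C\varepsilon x$. Hence $0\le K\varphi(z)\le C\varepsilon^{p-1}h_2$, and
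$$z-w=(I-F_x)^{-1}(K\varphi(z)-F_xz)\approx-p\,e(p)h_2.$$
As $h_2\le\varepsilon h_1$, we have $w\approx e(p)h_1$. It follows that $Mw\approx-m(p)e(p)h_2$ and $M^2u\approx m(p)^2h_2$. Finally, by (2.7),
$$x_+=(z-w)-aMw+cM^2u+O(\varepsilon)h_2\approx Q(p)h_2.\qquad\square$$

**THEOREM 2.4.** *Assume (H).*

*(a) Let $1<p<2$ or $p>3$. For every $\alpha$ and $\gamma$ there is $r>0$ such that, for each $x_0\in D$ with $0<\|x_0\|<r$, scheme (1.2) produces $y_0\notin D$ or $z_0\notin D$.*

*(b) Consider either (1.2) with $2<p<3$, or (2.5) with any $p>1$, $p\ne2$. There are $r,C_1,C_2>0$ with the following property. For each $x_0\in P$ with $0<\|x_0\|<r$, all points $x_n,y_n,z_n$ lie in $D$, $x_n\to0$, and*
$$C_1\|x_n\|^{2p-1}\le\|x_{n+1}\|\le C_2\|x_n\|^{2p-1}. \tag{2.9}$$

*Proof.* Part (a) follows from Lemma 2.3(a), because $e(p)<0$ in (2.3).

In part (b), $e(p)$ and $Q(p)$ are positive by (2.3) or Lemma 2.2. So Lemma 2.3(b) gives $y,z\in D$ and $x_+\approx Q(p)h_2$ for small $x\in P\setminus\{0\}$. Since $h_2\ge\|h_2\|\rho$, we have $x_+\in P$.

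The inequalities $\frac12\|x\|\rho\le x\le\|x\|$ place $\|h_2\|$ between two positive multiples of $\|x\|^{2p-1}$. This proves (2.9) for one step. Choose $r$ so that also $C_2r^{2p-2}\le\frac12$, and use induction. □

**REMARK 2.5.** (a) Theorem 2.4(a) does not involve the third substep. It therefore also covers the values $\beta=\gamma=\delta=1$ used in the examples of [1].

(b) Some restriction on $x_0$ is necessary in Theorem 2.4(b). If a small $x_0\neq0$ vanishes at a point of $(0,1)$, then $y_0$ is negative there by (2.8).

## 3. Order barriers

We first describe the class of schemes on the real line. A *weight scheme with $N$ extra evaluations* computes $G(x)$, $G'(x)$ and then the points
$$x^{(j)}=x-\big(1-\tau_j(d_1,\dots,d_{j-1})\big)u,\qquad j=1,\dots,N+1.$$
For $j\le N$, the number $d_j$ is either $G(x^{(j)})/G(x)$ or $G'(x^{(j)})/G'(x)$, according to a pattern fixed in advance. The output is $x_+=x^{(N+1)}$.

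All nonconstant affine functions $G$ produce the same data $d^0$. We assume that each $\tau_j$ is $C^\infty$ near these data, and we call its value $\theta_j$ there the $j$-th *node*. The point $x$ itself has node $1$. On the real line, (1.3) is a weight scheme with $N=2$, $\theta_1=\theta$ and $\theta_2=1-W_1(0)$.

A scheme has *order at least $q$* if $\|x_+-x_*\|=O(\|x-x_*\|^q)$ for every $C^\infty$ map $G$ near an interior zero $x_*$ with invertible derivative. Our upper bounds use only polynomial $G$. By affine invariance we take $x_*=0$ and $G'(0)=I$.

An exponent $p>1$ is *admissible* if there are arbitrarily small $x>0$ from which the step for $G(t)=t-t^p$ has $x^{(1)},\dots,x^{(N+1)}\ge0$. The scheme is *cone-preserving* if every non-integer $p>1$ is admissible. Integers are exempt because $t^p$ is then defined on all of $\mathbb R$.

After division by $x$, the step from $x$ for $t-t^p$ becomes the step from $1$ for $t-\varepsilon t^p$, where $\varepsilon=x^{p-1}$.

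**LEMMA 3.1.** *Apply a weight scheme from the point $1$ to $t-\varepsilon g(t)$, where $g$ is $C^1$ on a closed interval. Let $\varepsilon\to0$ through values for which the step is defined. Then*
$$x^{(j)}=\theta_j+\varepsilon\Lambda_jg+o(\varepsilon).$$
*Here $\Lambda_jg$ is a linear combination of $g(1)$, $g'(1)$ and, for each $i<j$, either $g(\theta_i)$ or $g'(\theta_i)$, according to the pattern. Its coefficients do not depend on $g$. Moreover, $\Lambda_j1=1-\theta_j$ and $\Lambda_jt=0$.*

*Proof.* We have $u=1+\varepsilon(g'(1)-g(1))+o(\varepsilon)$. If the expansion holds for $x^{(i)}$, then $d_i$ equals
$$\theta_i+\varepsilon\big(\Lambda_ig-g(\theta_i)+\theta_ig(1)\big)+o(\varepsilon)\quad\text{or}\quad1+\varepsilon\big(g'(1)-g'(\theta_i)\big)+o(\varepsilon).$$
The expansion for all $j$ follows by induction, since the $\tau_j$ are differentiable. For $g=1$ and $g=t$ the data equal $d^0$, which gives the last two identities. □

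Suppose that some exponent is admissible. Then all nodes are nonnegative. For $p>1$, a node at $0$ contributes nothing to $\Lambda_jt^p$, so
$$E_j(p):=\Lambda_jt^p=\sum_i\big(a_i\vartheta_i^{\,p}+b_i\,p\,\vartheta_i^{\,p-1}\big). \tag{3.1}$$
The sum runs over the distinct positive nodes used before $x^{(j)}$, including $1$. The coefficient $b_i$ is zero unless $G'$ is evaluated at $\vartheta_i$. We use (3.1) to define $E_j$ on all of $\mathbb R$, and we write $E=E_{N+1}$. Lemma 3.1 has the following consequences.

**(E1)** If $\theta_j=0$, then $E_j(p)\ge0$ for each admissible $p$. For a cone-preserving scheme, $E_j\ge0$ on $(1,\infty)$ by continuity.

**(E2)** Let $\theta_j=0$. Then $E_j(0)=1$ if no earlier value of $G$ is taken at node $0$. Also $E_j(1)=0$ if no earlier value of $G'$ is taken at node $0$.

**(E3)** If the order is at least $q\ge2$, then $\theta_{N+1}=0$ and $E(k)=0$ for every integer $k$ with $2\le k\le q-1$.

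If $\theta_j=0$ and $1$ is the only earlier node, then (E2) gives $E_j(p)=1-p$, which contradicts (E1). In particular, $\theta_1>0$.

We need one more order condition. Suppose that a polynomial $G$ contains terms of degrees $j$ and $k$ with free coefficients. The rescaled output is then a smooth function of $\xi$ and $\eta$, the coefficients multiplied by $x^{k-1}$ and $x^{j-1}$ respectively. Order $q$ requires this function to be $O(x^{q-1})$ for all values of the coefficients. Hence:

**(E4)** If the order is at least $q$ and $j+k\le q$, the Taylor coefficient of $\xi\eta$ in the rescaled output is zero.

**THEOREM 3.2.** *A cone-preserving weight scheme with $N$ extra evaluations that takes no value of $G$ at node $0$ has order at most $N+1$. For each $\ell\ge2$, the maximal order of a cone-preserving weight scheme with one value of $G$ and $\ell$ values of $G'$ is exactly $\ell$.*

*Proof.* Let the order be at least $q\ge2$, and let $n$ be the number of distinct positive nodes. By (E2), $E(0)=1$. By Lemma 2.1, $E$ has at most $2n-1$ real zeros.

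By (E1), $E$ is positive for large $p$. So the number of its positive zeros is even, and is at most $2n-2$. The zeros $2,\dots,q-1$ are at least double, because $E\ge0$ on $(1,\infty)$.

If no node of an evaluation is $0$, then $n\le N+1$ and $E(1)=0$. Thus $1+2(q-2)\le2N$. Otherwise $n\le N$ and $2(q-2)\le2N-2$. In both cases $q\le N+1$. Taking $N=\ell-1$ gives the bound $\ell$.

To attain this bound, consider the $2\ell-2$ functions
$$1,\quad t^{1/2},\quad t^{k+1/2},\quad t^{k+1/2}\ln t\qquad(1\le k\le\ell-2).$$
They are continuous on $[0,1]$. By Lemma 2.1 in the variable $\ln t$, a nontrivial combination has at most $2\ell-3$ zeros in $(0,1]$. It has at most $2\ell-4$ there if it vanishes at $0$. So they form a Chebyshev system on $[0,1]$.

The Markov–Krein theorem [8, Chapter II] states the following. For a Chebyshev system of $2n$ continuous functions on a compact interval, and a finite positive measure with infinite support, there is an exact quadrature rule with $n$ interior nodes and positive weights. Apply it to the measure $t^{-1/2}dt$. Let $\theta_1,\dots,\theta_{\ell-1}$ be the nodes, and let $\lambda_j$ be the $j$-th weight multiplied by $\theta_j^{1/2}$. Then
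$$1-p\sum_j\lambda_j\theta_j^{\,p-1} \tag{3.2}$$
vanishes at $\frac12$ and $1$, and vanishes doubly at $2,\dots,\ell-1$. By Lemma 2.1 it has no further zeros. As it equals $1$ at $p=0$, it is positive at every non-integer $p>1$.

Evaluate $d_j=G'(x-(1-\theta_j)u)/G'(x)$ for $j=1,\dots,\ell-1$. Let $T$ be the polynomial of degree at most $\ell-1$ with $T(1)=1$ and $T'(\theta_j)=d_j$. Let $\tau$ be its zero near $0$, and put $x_+=x-(1-\tau)u$. For the data $d^0$ we have $T(t)=t$, so $\tau$ is a smooth function of the data near $d^0$.

For smooth $G$, the function $\Phi(t)=G(x-(1-t)u)/G(x)$ satisfies
$$\Phi(1)=1,\qquad \Phi'(\theta_j)=d_j,\qquad \Phi^{(\ell)}=O(|u|^{\ell-1}).$$
Hence $\Phi-T=O(|u|^{\ell-1})$ on $[-1,1]$. Since $\Phi'\to1$, we obtain $x_+-x_*=O(|u|^\ell)$.

The rule with weights $\lambda_j$ integrates polynomials of degree at most $\ell-2$ exactly over $[0,1]$. Therefore $T(0)=-\sum_j\lambda_j(d_j-1)$. For $t-\varepsilon t^p$ this gives
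$$\tau=\varepsilon\sum_j\lambda_jp(1-\theta_j^{p-1})+o(\varepsilon).$$
As $1-u=(1-p)\varepsilon+o(\varepsilon)$ and $\sum_j\lambda_j=1$, the function $E$ of this scheme is (3.2). All evaluation nodes are positive, so the scheme is cone-preserving. □

A value of $G$ at node $0$, such as $G(z)$ in (1.2), can make $E$ vanish identically. The next barrier comes from the second order term.

**THEOREM 3.3.** *A cone-preserving weight scheme with two extra evaluations has order at most five. If its order is five, it evaluates first $G'$ at the node $\theta_*$ of (2.4), and then $G$ at node $0$.*

*Proof.* Assume that the order is at least five. Since $\theta_1>0$, Theorem 3.2 shows that the second evaluation is a value of $G$ at node $0$. Write $\theta=\theta_1$, $z=x^{(2)}$ and $e=E_2$. As noted after (E3), $\theta\ne1$.

Define a space $V$ and a function $m$ according to the type of the first extra evaluation:
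$$\begin{aligned}
&\text{for a value of }G':&&V=\operatorname{span}\{1,p,p\theta^p\},&&m(p)=p(1-\theta^{p-1});\\
&\text{for a value of }G:&&V=\operatorname{span}\{1,p,\theta^p\},&&m(p)=1-\theta^p-(1-\theta)p.
\end{aligned}$$
A nonzero member of $V$ has at most three real zeros in the first case, and at most two in the second. The functions $e$ and $m$ belong to $V$ and vanish at $1$. They are linearly independent, because $e(0)=1$, $m(0)=0$ and $m\not\equiv0$.

We claim that $e(2)>0$. Otherwise, by (E1), $2$ would be a double zero. The zero at $1$ would then be simple, and there would be no others. This would make $e$ negative on $(1,2)$, contrary to (E1).

Put $\mu=d_1-d_1^0$ and $\nu=d_2$. For $t-\varepsilon t^p$, the proof of Lemma 3.1 gives
$$\mu=\varepsilon m(p)+o(\varepsilon),\qquad \nu=\varepsilon e(p)+o(\varepsilon).$$
We can write $x_+=z-u\Psi(\mu,\nu)$, with $\Psi$ smooth and $\Psi(0,0)=0$. Thus
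$$E=(1-\Psi_\nu(0,0))\,e-\Psi_\mu(0,0)\,m\in V.$$
This function vanishes at $1,2,3,4$, so it is identically zero. Hence $\Psi=\nu-\Pi(\mu,\nu)+O(|\mu|^3+|\nu|^3)$ for some quadratic form $\Pi$.

Let $g$ be $t^p$ with $p>1$, or a polynomial with $g(0)=g'(0)=0$. For the function $t-\varepsilon g(t)$ we have $z=O(\varepsilon)$, so $g(z)=o(\varepsilon)$. Therefore
$$z-u\nu=\frac{\varepsilon g(z)-\varepsilon g'(1)z}{1-\varepsilon g'(1)}=-\varepsilon^2g'(1)\Lambda_2g+o(\varepsilon^2).$$
It follows that $x_+$ equals $\varepsilon^2$ times a quadratic form in $g$, up to $o(\varepsilon^2)$. On the pair $t^j,t^k$, the associated symmetric bilinear form is
$$R(j,k)=\widetilde\Pi\big((m(j),e(j)),(m(k),e(k))\big)-\tfrac12\big(j\,e(k)+k\,e(j)\big),$$
where $\widetilde\Pi$ is the polarization of $\Pi$.

The function $R(2,\cdot)$ belongs to $V$. It is nonzero, because $R(2,1)=-e(2)/2$. By (E4), $R(2,2)=R(2,3)=0$.

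Cone preservation gives $R(p,p)\ge0$ for all $p>1$. Thus $p\mapsto R(p,p)$ has zero derivative at $2$. By symmetry of $R$, the zero of $R(2,\cdot)$ at $2$ is double.

We have found three zeros of $R(2,\cdot)$. So the first extra evaluation is a value of $G'$. Order six would give a fourth zero $R(2,4)=0$ by (E4), which is impossible.

Finally, write $R(2,p)/p=r_0/p+r_1+r_2\theta^{p-1}$. Here $r_0\ne0$, since otherwise this function would have at most one zero. The conditions at $2$ and $3$ give
$$r_2\theta(\theta-1)=r_0/6,\qquad r_2\theta\ln\theta=r_0/4.$$
Their quotient is (2.4). □

On systems the terms $Q(2,3)$ and $Q(3,2)$ can no longer cancel each other, and one more order is lost.

**THEOREM 3.4.** *Suppose that a scheme (1.3) has order at least five on $\mathbb R^2$. Then at most one exponent in $(1,2)$ is admissible. If its order is at least six, none is. In particular, a cone-preserving scheme (1.3) has order at most four on $\mathbb R^2$.*

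*Proof.* The order on $\mathbb R$ is at least the order on $\mathbb R^2$, as the maps $(G(t_1),t_2)$ show. Assume that some $p\in(1,2)$ is admissible. Then $\theta>0$ and $\theta_2\ge0$.

Suppose first that $\theta_2>0$. By (3.1) and Lemma 2.1, $E$ has at most four real zeros. By (E2) and (E3), $E(0)=1$ and $E$ vanishes at $1,2,3,4$. So $E<0$ on $(1,2)$, contrary to (E1).

Hence $\theta_2=0$ and $\theta\ne1$. As in the preceding proof, $E\in V$ has four zeros and so vanishes identically. This forces the expansions (2.1), and we may use the functions (2.2).

Let $G=I-\varepsilon f$, where $f$ is a polynomial map with $f(0)=0$ and $f'(0)=0$. Fix the starting point $x$ and put
$$\Delta=f'(x)-f'(\theta x),\qquad \zeta=f(x)-f'(x)x+b\Delta x.$$
Then $M=-\varepsilon\Delta+O(\varepsilon^2)$ and $z=\varepsilon\zeta+O(\varepsilon^2)$. Also $z-w=-\varepsilon^2f'(x)\zeta+O(\varepsilon^3)$. Hence
$$x_+=\varepsilon^2\big(-f'(x)\zeta+a\Delta\zeta+c\Delta^2x\big)+O(\varepsilon^3). \tag{3.3}$$
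For the scalar function $t-\varepsilon t^p$ and $x=1$, the same calculation gives
$$z=\varepsilon e(p)+o(\varepsilon),\qquad x_+=\varepsilon^2Q(p)+o(\varepsilon^2), \tag{3.4}$$
whenever the step is defined. So an admissible $p$ satisfies $e(p)\ge0$ and $Q(p)\ge0$.

Now take $f(t_1,t_2)=(\xi t_1^k,\eta t_1^j)$ and $x=(1,0)$. The second component of the bracket in (3.3) is $\xi\eta\,Q(j,k)$. By (E4),
$$Q(2,2)=Q(3,2)=Q(2,3)=0.$$
Observe that
$$Q(j,2)/j=-e(2)+(1-\theta^{j-1})\big(c\,m(2)+a\,e(2)\big).$$
This vanishes for $j=2$ and $j=3$, and $\theta\neq\theta^2$. Therefore $e(2)=0$ and $c=0$.

If $e(3)=0$, then $e$ has the three zeros $1,2,3$ and is negative on $(1,2)$, a contradiction. So $e(3)\neq0$, and $Q(2,3)=0$ gives $a=1/(1-\theta)$. Thus
$$Q(p)=-p\,\frac{\theta^{p-1}-\theta}{1-\theta}\,e(p).$$
The fraction is positive for $1<p<2$. Hence an admissible exponent in that interval is a zero of $e$. Since $e$ already vanishes at $1$ and $2$, there is at most one such exponent.

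The same formula gives $Q(3,3)\ne0$. By (E4), the order is less than six. □

**THEOREM 3.5.** *Scheme (2.5) is cone-preserving. It has order at least four in every Banach space and order five on the real line. Thus the bounds five and four in Theorems 3.3 and 3.4 are attained.*

*Proof.* Cone preservation follows from (3.4) and Lemma 2.2.

In a Banach space, write $G(x)=x-H(x,x)+O(\|x\|^3)$, with $H$ symmetric and bilinear. Then
$$B=\tfrac43H(x,\cdot)+O(\|x\|^2),\qquad z=\tfrac13H(x,x)+O(\|x\|^3),$$
and $z-w=-2H(x,z)+O(\|x\|^4)$. Hence
$$x_+=\big(-\tfrac23-\tfrac49A_1+\tfrac{16}9A_2\big)H(x,H(x,x))+O(\|x\|^4).$$
The coefficient is $Q(2)=0$. So the order is at least four.

On the real line, let $G(t)=t-c_2t^2-c_3t^3-c_4t^4+O(t^5)$. Up to $O(x^4)$, the quotient $x_+/x$ is a smooth function of $\xi=c_2x$, $\eta=c_3x^2$ and $c_4x^3$. By (3.3) this function has no constant or linear terms. Its coefficients of $\xi^2$ and $\xi\eta$ are $Q(2)$ and $Q(2,3)+Q(3,2)$, which vanish by Lemma 2.2. It remains to show that the coefficient of $\xi^3$ vanishes.

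For $G(t)=t-\xi t^2$ and $x=1$, put $h=\xi u/(1-2\xi)$. Then
$$G(1-\tau u)/G(1)=1-\tau-h\tau^2.$$
The solution corresponds to $\tau=1-h+2h^2-5h^3+O(h^4)$. The scheme gives $B=\frac43h$ and $w/u=\frac13h+\frac83h^2-\frac{16}9h^3$. Its output therefore corresponds to
$$\tau=1-h+\big(\tfrac83+\tfrac49A_1-\tfrac{16}9A_2\big)h^2+\big(-\tfrac{16}9+\tfrac{32}9A_1-\tfrac{64}{27}A_3\big)h^3+O(h^4).$$
By the definitions of $A_1,A_2,A_3$, the two brackets equal $2$ and $-5$. Hence $x_+=O(\xi^4)$, as required. □

**REMARK 3.6.** (a) It is necessary to fix the sign of the nonlinearity. Take a weight scheme of order at least two, with any $N$ and nonnegative nodes, and let $j$ be the first index with $\theta_j=0$. Then $E_j(0)=1$, so $E_j$ has finitely many zeros. For every other $p>1$, the scheme leaves $[0,\infty)$ on one of the two equations $t\pm t^p=0$, from all small $x>0$.

(b) Any method that evaluates $G$ at the Newton point $x-u$ leaves the cone for every $p>1$. This includes the eighth order method of Kung and Traub [10] that uses $G'(x)$.

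(c) The barriers do not cover nonsmooth weights, memory or projections. We have not determined the maximal order for general patterns of five or more evaluations. The radius in Theorem 2.4 is not computed explicitly.

## 4. Numerical examples

The numbers below are rounded values of the formulas above. The constants of (2.5) are
$$\theta_*\doteq0.41719,\quad L\doteq0.87422,\quad A_1\doteq0.98756,\quad A_2\doteq0.62189,\quad A_3\doteq2.84071.$$

**EXAMPLE 4.1.** The operator (1.4) satisfies (H) with $p=\frac32$. For scheme (1.2),
$$e(\tfrac32)=\frac{5-3\sqrt3}8\doteq-0.02452.$$
So for every small nonzero $x_0\ge0$, either $y_0$ takes a negative value, or $z_0$ is negative throughout $(0,1)$. The positive radius reported in [1, Example 3.4] can therefore apply only to an extension of the operator.

Scheme (2.5) stays in the cone from every small $x_0\in P\setminus\{0\}$. Its iterates satisfy
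$$x_{n+1}\approx Q(\tfrac32)\,K\big(x_n^{1/2}Kx_n^{3/2}\big),\qquad Q(\tfrac32)\doteq0.00367,$$
and converge with order exactly two.

**EXAMPLE 4.2.** Let $\varphi(t)=t^p$. A negative value of $e(p)$ means that the second substep leaves the cone. Positive values of $e(p)$ and $Q(p)$ give convergence of order $2p-1$ from small points of $P$.

| $p$ | $e(p)$ for (1.2) | $Q(p)$ for (1.2) | $e(p)$ for (2.5) | $Q(p)$ for (2.5) |
|---|---|---|---|---|
| $3/2$ | $-0.0245$ | step undefined | $0.1076$ | $0.0037$ |
| $5/2$ | $0.0142$ | $0.0075$ | $0.5891$ | $0.0260$ |
| $7/2$ | $-0.0434$ | step undefined | $1.0535$ | $0.4685$ |
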